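# A Dimension-Free Kreiss Theorem for Matrix Polynomials with Stable Numerical Range, and the HSS-like Iteration for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting methods for non-Hermitian saddle point problems are usually analyzed through the roots of a scalar polynomial $u^*P(z)u$, which gives only a bound on the spectral radius. We show that the same test, imposed for all vectors $u$, controls the norms of the iterates. Let $P$ be a matrix polynomial of degree $d$ such that $u^*P(z)u$ has $d$ roots in the closed unit disk for every $u\neq0$. Then the $k$th Laurent coefficient of $P^{-1}$ is at most $22d\,(1+\log(1+k/d))$ times the Kreiss constant, whatever the size of the matrices. For $k\ge 2d$ this order is optimal in both $d$ and $k$. When the known convergence condition of the HSS-like iteration holds for all unit vectors, we obtain a geometric error bound whose prefactor is $\log(k+2)$ times a constant determined by $2\times2$ model problems. Bounds for GMRES and for Faber polynomials are also given.

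*Mathematics subject classification:* 65F10, 15A60, 47A56.

*Key words:* Saddle point problem, HSS-like iteration, Matrix polynomial, Numerical range, Kreiss matrix theorem.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ have a positive definite Hermitian part, and let $B\in\mathbb C^{m\times n}$ have full row rank. A standard way to solve the saddle point system

$$\mathcal A\mathbf x=\begin{bmatrix}A&B^*\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\mathbf b \tag{1.1}$$

is to choose a splitting $A=M-N$ and a Hermitian positive definite matrix $Q$, and to iterate

$$\mathcal M\mathbf x_{k+1}=\mathcal N\mathbf x_k+\mathbf b,\qquad \mathcal M=\begin{bmatrix}M&0\\-B&Q\end{bmatrix},\quad \mathcal N=\begin{bmatrix}N&-B^*\\0&Q\end{bmatrix}; \tag{1.2}$$

see [3, 5, 6]. Liu, Chen and Song [21] introduced the HSS-like iteration, in which

$$M=M_\alpha=\frac1{2\alpha}(\alpha I+H)(\alpha I+S),\qquad \alpha>0,$$

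is the HSS matrix of Bai, Golub and Ng [2]. Here $H$ and $S$ are the Hermitian and skew-Hermitian parts of $A$. Closely related methods were studied by Jiang and Cao [14], Yang and Wu [27], and Dou, Yang and Wu [12].

The usual convergence proof for such methods eliminates $y$ from the eigenvalue problem for $\mathcal T=\mathcal M^{-1}\mathcal N$. This gives $P(z)u=0$ with

$$P(z)=(z-1)(zM-N)+zB^*Q^{-1}B. \tag{1.3}$$

A root criterion is then applied to the scalar quadratic $u^*P(z)u$. Since the eigenvectors are unknown, the natural a priori form of the criterion requires it for all $u$. It is then a condition on the numerical range of $P$ in the sense of Li and Rodman [20].

The conclusion of this argument concerns eigenvalues only. Eigenvalues do not limit the transient growth of a non-normal iteration, and they do not determine the convergence of GMRES [13]. Norm estimates have been obtained by energy and field-of-values methods [6, 7, 16], but these rest on other hypotheses. Crouzeix's theorem [9], now known with the optimal constant 2 [15, 22], turns a numerical range into a norm bound for $P(z)=zI-T$. It does not apply to (1.3), which is quadratic and has a non-Hermitian leading coefficient.

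For a general $n\times n$ polynomial of degree $d$ with nonsingular leading coefficient, write

$$P(z)^{-1}=\sum_{k\ge0}X_kz^{-k-1},\qquad K=\sup_{|z|>1}(|z|-1)\|P(z)^{-1}\|.$$

The Kreiss matrix theorem [17], in the form due to LeVeque, Trefethen and Spijker [19, 24], gives

$$\|X_k\|\le e\,\min\{k+1,\,nd\}\,K. \tag{1.4}$$

Spijker, Tracogna and Welfert [25] showed that the linear factor cannot in general be replaced by a smaller power. For large problems, (1.4) therefore allows growth proportional to $k$.

In this paper we prove that, if every $u^*P(z)u$ with $u\neq 0$ has $d$ roots in the closed unit disk, then

$$\|X_k\|\le 22\,d\,\bigl(1+\log(1+k/d)\bigr)K. \tag{1.5}$$

No symmetry, commutativity or sector condition is assumed. The constant $K$ is bounded by the stability constants of the scalar recurrences with characteristic polynomials $u^*P(z)u$. Hence the scalar analysis bounds the growth of the matrix recurrence up to one logarithm, and this logarithm cannot be removed.

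Section 2 proves (1.5) in a form that covers all polynomials of degree $k$. Section 3 derives error bounds for (1.2) and for the HSS-like iteration. Section 4 treats GMRES and regions other than the disk. Section 5 constructs extremal examples.

## 2. The Kreiss Theorem for Matrix Polynomials

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{Re}X=(X+X^*)/2$, and $X\succeq0$ means that $X$ is Hermitian positive semidefinite. The open unit disk is $\mathbb D$, and $\|f\|_{\mathbb D}=\max_{|z|\le1}|f(z)|$. The letter $C$ denotes absolute constants, and $u$ ranges over the unit vectors of $\mathbb C^n$.

Let $P(z)=\sum_{j=0}^dz^jA_j$ with $d\ge1$, and put $p_u(z)=u^*P(z)u$. We always assume that

$$u^*A_du\ne0\quad\text{for all }u, \tag{2.1}$$

so that every $p_u$ has degree $d$. The numerical range of $P$ is the compact set

$$W(P)=\{z\in\mathbb C:\ p_u(z)=0\text{ for some }u\}.$$

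For $z\notin W(P)$, the inequality $\|P(z)u\|\ge|p_u(z)|$ gives

$$\|P(z)^{-1}\|\le\max_u|p_u(z)|^{-1}. \tag{2.2}$$

We need two lemmas. The first shows that $P^{-1}$ can be rotated into a half-plane by a phase whose total variation does not depend on $n$. Common phases for convex families of stable scalar polynomials are known in robust control [1].

**Lemma 2.1.** *Let $z:[t_0,t_1]\to\mathbb C\setminus W(P)$ be a $C^1$ curve, and let $\Lambda\ge0$ be integrable. Suppose that for every $a\in W(P)$ the net increase of $\arg(z(t)-a)$ is at most $2\pi$, and*

$$\frac{d}{dt}\arg(z(t)-a)\ge-\Lambda(t).$$

*Then there is a continuous real function $\theta$ such that*

$$\operatorname{Re}\bigl(e^{i\theta(t)}P(z(t))^{-1}\bigr)\succeq0,\qquad \operatorname{Var}\theta\le d\Bigl(2\pi+2\int_{t_0}^{t_1}\Lambda\,dt\Bigr).$$

*If the curve is closed, then $e^{i\theta(t_0)}=e^{i\theta(t_1)}$.*

*Proof.* For fixed $t$, the values $p_u(z(t))$ fill the numerical range of the matrix $P(z(t))$. This set is compact and convex and does not contain $0$. It therefore lies in an open half-plane whose boundary passes through $0$.

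Choose an argument of $p_u(z(t_0))$ that is continuous in $u$, and continue it along the curve. This gives a jointly continuous argument $\theta_u(t)$. The unit sphere is connected, so for each $t$ the values $\theta_u(t)$ fill an interval of length less than $\pi$. Put

$$\theta(t)=\max_u\theta_u(t)-\pi/2 .$$

Then $|\theta_u-\theta|\le\pi/2$ for all $u$, that is, $\operatorname{Re}(e^{-i\theta}P)\succeq0$. The inverse $e^{i\theta}P^{-1}$ has the same property. The number $e^{i\theta(t)}$ depends only on the point $z(t)$, which proves the last assertion.

Each $p_u$ has $d$ roots in $W(P)$. Hence $\theta_u(t)+d\int_{t_0}^t\Lambda$ is nondecreasing. A maximum of nondecreasing functions is nondecreasing, so $\theta(t)+d\int_{t_0}^t\Lambda$ is nondecreasing too. It follows that

$$\operatorname{Var}\theta\le\theta(t_1)-\theta(t_0)+2d\int_{t_0}^{t_1}\Lambda\,dt .$$

Finally, if $u$ attains the maximum at $t_1$, then $\theta(t_1)-\theta(t_0)\le\theta_u(t_1)-\theta_u(t_0)\le2\pi d$. □

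The second lemma turns such a phase into a norm bound. Its integration by parts goes back to the work of Clunie and Pommerenke [8] on close-to-convex functions. The splitting into a positive term and an adjoint term is also the basis of the double-layer method [9, 11].

**Lemma 2.2.** *Let $G(\zeta)=\sum_{j\ge0}X_j\zeta^j$ be a square matrix function, holomorphic in $\mathbb D$, with $\|G(\zeta)\|\le K/(1-|\zeta|)$. Let $k\ge0$, $\nu\ge1$ and $\rho=(k+\nu)/(k+\nu+1)$. Suppose that*

$$\operatorname{Re}\bigl(U(t)G(\rho e^{it})\bigr)+\mu(t)I\succeq0,$$

*where $U$ is a $2\pi$-periodic unitary matrix function with variation at most $2\pi V$ per period, and $\mu\ge0$ has mean value $\mu_0$. Then every polynomial $f(z)=\sum_{j=0}^kf_jz^j$ satisfies*

$$\Bigl\|\sum_{j=0}^kf_jX_j\Bigr\|\le e\Bigl[K\bigl(3(\nu+1)+4V\log(1+k/\nu)\bigr)+4\mu_0\Bigr]\|f\|_{\mathbb D}. \tag{2.3}$$

*Proof.* Put $\ell=\log(1+k/\nu)$ and $\rho_0=\nu/(\nu+1)$. We write $\langle\cdot\rangle$ for the mean over $t\in[0,2\pi]$, with holomorphic functions evaluated at $\rho e^{it}$.

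We first prove an auxiliary estimate. Let $\Phi$ be holomorphic in $\mathbb D$, with $\|\Phi(\zeta)\|\le\kappa/(1-|\zeta|)$ for $|\zeta|\le\rho$, and define

$$\Psi(t)=\int_{\rho_0}^{\rho}\Phi(se^{it})\,\frac{ds}{s}.$$

Then

$$\Phi(\rho e^{it})=\Phi(\rho_0e^{it})-i\Psi'(t),\qquad \|\Psi(t)\|\le\kappa\int_{\rho_0}^\rho\frac{ds}{s(1-s)}=\kappa\ell .$$

Let $U_1,U_2$ be periodic unitary functions with variations at most $2\pi V_1$ and $2\pi V_2$. The operator $X\mapsto U_1(t)XU_2(t)$ has variation at most $2\pi(V_1+V_2)$. We use $\|\Phi(\rho_0e^{it})\|\le\kappa(\nu+1)$ and integrate the term with $\Psi'$ by parts. This gives

$$\|\langle U_1\Phi U_2\rangle\|\le\kappa\bigl(\nu+1+(V_1+V_2)\ell\bigr). \tag{2.4}$$

Now let $\|f\|_{\mathbb D}=1$, and set $\phi(\zeta)=\sum_{j=0}^k\overline{f_j}\,\rho^{-2j}\zeta^j$. On $|\zeta|=\rho$ we have $\overline{\phi(\zeta)}=f(1/\zeta)$, so

$$\sum_{j=0}^kf_jX_j=\langle\bar\phi\,G\rangle .$$

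Since $|f(z)|\le|z|^k$ for $|z|\ge1$, the maximum principle gives $|\phi|\le\rho^{-k}\le e$ on $|\zeta|\le\rho$. With $Y=\operatorname{Re}(UG)+\mu I\succeq0$, we have the identity

$$G=2U^*Y-2\mu U^*-(UGU)^*. \tag{2.5}$$

We estimate the contributions of its three terms.

Note that $U^*YU=\operatorname{Re}(GU)+\mu I$. By (2.4), both $\|\langle Y\rangle\|$ and $\|\langle U^*YU\rangle\|$ are at most $K(\nu+1+V\ell)+\mu_0$. For unit vectors $x,y$, the Cauchy–Schwarz inequality therefore gives

$$|\langle\bar\phi\,y^*U^*Yx\rangle|\le e\,\langle y^*U^*YUy\rangle^{1/2}\langle x^*Yx\rangle^{1/2}\le e\bigl[K(\nu+1+V\ell)+\mu_0\bigr].$$

For the second term, $\|\langle\bar\phi\,\mu U^*\rangle\|\le e\mu_0$. For the third, we apply (2.4) to the holomorphic function $\Phi=\phi G$ with $\kappa=eK$:

$$\|\langle\bar\phi\,(UGU)^*\rangle\|=\|\langle U(\phi G)U\rangle\|\le eK(\nu+1+2V\ell).$$

Adding these bounds with the weights in (2.5) proves (2.3). □

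For a function $R(z)=\sum_{j\ge0}X_jz^{-j-1}$ holomorphic in $|z|>1$ and a polynomial $f(z)=\sum f_jz^j$, we write

$$K(R)=\sup_{|z|>1}(|z|-1)\|R(z)\|,\qquad f[R]=\frac1{2\pi i}\oint f(z)R(z)\,dz=\sum_jf_jX_j ,$$

where the integral is over a large circle. If $R(z)=(zI-T)^{-1}$, then $f[R]=f(T)$ and $K(R)$ is the Kreiss constant of $T$.

**Theorem 2.1.** *Let $P$ be a matrix polynomial of degree $d$ and of any size. Assume (2.1) and $W(P)\subset\overline{\mathbb D}$. Then every polynomial $f$ of degree at most $k$ satisfies*

$$\|f[P^{-1}]\|\le22\,d\,\bigl(1+\log(1+k/d)\bigr)\,K(P^{-1})\,\|f\|_{\mathbb D}. \tag{2.6}$$

*More generally, let $r\not\equiv0$ be a scalar rational function with all finite poles in $\overline{\mathbb D}$ and $r(z)=O(z^{d-1})$ at infinity. Let $\nu$ be $d$ plus the number of finite zeros and poles of $r$, counted with multiplicity. Then (2.6) holds with $rP^{-1}$ in place of $P^{-1}$ and $\nu$ in place of $d$.*

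*Proof.* Let $R=rP^{-1}$ and $G(\zeta)=zR(z)$, where $z=1/\zeta$. Then

$$G(\zeta)=\sum_{j\ge0} X_j\zeta^j,\qquad \|G(\zeta)\|\le \frac{K(R)}{1-|\zeta|}.$$

Take $\rho$ as in Lemma 2.2. The circle $|z|=1/\rho$ surrounds $W(P)$, so $\arg(z-a)$ increases along it for every $a\in W(P)$. Lemma 2.1 with $\Lambda=0$ gives a phase $e^{i\theta}$ on this circle with variation at most $2\pi d$. Put

$$U=e^{i\theta}\,\frac{|zr(z)|}{zr(z)}\,I,$$

using a one-sided limit at any zero of $r$ on the circle. Then $\operatorname{Re}(UG)\succeq0$.

For every $a\in\mathbb C$, the function $(z-a)/|z-a|$ has variation at most $2\pi$ on the circle. Hence Lemma 2.2 applies with $V=\nu+1\le2\nu$ and $\mu=0$. The resulting constant is at most

$$e\bigl(6\nu+8\nu\log(1+k/\nu)\bigr)K(R),$$

and $8e<22$. □

Taking $f(z)=z^k$ gives (1.5). For $r=1$, the coefficients $X_k$ are the fundamental solution of a recurrence:

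$$\sum_{j=0}^dA_jX_{k+j}=0\quad(k\ge0),\qquad X_0=\dots=X_{d-2}=0,\quad X_{d-1}=A_d^{-1}. \tag{2.7}$$

Let $x_k(u)$ be the solution of the scalar recurrence obtained by replacing each $A_j$ in (2.7) by $u^*A_ju$.

**Corollary 2.1.** *Assume (2.1), and let $\Gamma,\varrho>0$. If $|x_k(u)|\le\Gamma\varrho^k$ for all $k\ge0$ and all unit vectors $u$, then*

$$\|X_k\|\le22\,d\,\bigl(1+\log(1+k/d)\bigr)\,\Gamma\varrho^k\qquad(k\ge0).$$

*Proof.* Replacing $P(z)$ by $\varrho^{-1}P(\varrho z)$, we may take $\varrho=1$. The series $1/p_u(z)=\sum x_k(u)z^{-k-1}$ then converges for $|z|>1$, and its modulus is at most $\Gamma/(|z|-1)$. Thus $W(P)\subset\overline{\mathbb D}$, and $K(P^{-1})\le\Gamma$ by (2.2). Now apply Theorem 2.1. □

**Remark 2.1.** For $P(z)=zM-N$, the corollary shows that the conditions $|u^*Nu|\le|u^*Mu|$ and $|u^*Mu|\ge1$ for all $u$ imply

$$\|(M^{-1}N)^kM^{-1}\|\le22\bigl(1+\log(k+1)\bigr).$$

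For $M=I$, Berger's power inequality gives the bound 2. Section 5 shows that the logarithm is necessary for general $M$.

## 3. The HSS-like Iteration Method

We return to (1.2). After replacing $B$ by $Q^{-1/2}B$ and $y$ by $Q^{1/2}y$, and scaling the second equation accordingly, we may assume $Q=I$. All norms below refer to these variables.

For a unit vector $u$, put

$$M_u=u^*Mu,\qquad N_u=u^*Nu,\qquad\beta_u=\|Bu\|,$$

and assume that $M_u\neq0$ for all $u$. These three numbers define a $2\times2$ model of the iteration:

$$\mathcal M_u=\begin{bmatrix}M_u&0\\-\beta_u&1\end{bmatrix},\qquad \mathcal N_u=\begin{bmatrix}N_u&-\beta_u\\0&1\end{bmatrix},\qquad \mathcal T_u=\mathcal M_u^{-1}\mathcal N_u .$$

Let $\mathcal P(z)=z\mathcal M-\mathcal N$ and $\mathcal P_u(z)=z\mathcal M_u-\mathcal N_u$. With $P$ as in (1.3), we have $\det\mathcal P_u=p_u$. Thus $W(P)$ is the set of all eigenvalues of the matrices $\mathcal T_u$.

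We shall estimate $\mathcal T^k\mathcal M^{-1}$. This matrix maps the initial residual to the increment $\mathbf x_{k+1}-\mathbf x_k$. It also maps $\mathcal M\mathbf e_0$ to the error $\mathbf e_k=\mathbf x-\mathbf x_k$.

**Lemma 3.1.** *If $z\neq1$ and $z\notin W(P)$, then $\mathcal P(z)$ is invertible and*

$$\|\mathcal P(z)^{-1}\|\le\max\Bigl\{\frac1{|z-1|},\ \max_u\|\mathcal P_u(z)^{-1}\|\Bigr\}.$$

*Proof.* Suppose that

$$(zM-N)x+B^*y=g_1,\qquad -zBx+(z-1)y=g_2.$$

If $x=0$, then $y=g_2/(z-1)$. Otherwise put $u=x/\|x\|$. Let $v=Bu/\beta_u$ if $\beta_u>0$, and $v=0$ if $\beta_u=0$. Multiplying the equations by $u^*$, $v^*$ and $I-vv^*$ gives

$$\mathcal P_u(z)\begin{bmatrix}\|x\|\\v^*y\end{bmatrix}=\begin{bmatrix}u^*g_1\\v^*g_2\end{bmatrix},\qquad (z-1)(I-vv^*)y=(I-vv^*)g_2 .$$

Adding the squared norms of the components yields the stated bound. In particular, $\mathcal P(z)$ is injective. □

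If $m<n$, every $u\in\ker B$ produces the root $z=1$, although $1$ is not an eigenvalue of $\mathcal T$. To obtain a rate below one, we discard the roots in a small disk about $1$. A similar excision is used for the ordinary numerical range in [7, 10].

**Theorem 3.1.** *Assume $M_u\ne0$ for all $u$. Let $0\le\eta\le1/4$ and $1-\eta\le\varrho\le1$ satisfy*

$$W(P)\subset\{|z|\le\varrho\}\cup\{|z-1|\le\eta\},\qquad 4\eta\,\|(I-\mathcal T)^{-1}\|\le1 .$$

*Define*

$$\Gamma=\sup\bigl\{(|z|-\varrho)\|\mathcal P_u(z)^{-1}\|:\ \|u\|=1,\ |z|>\varrho,\ |z-1|\ge2\eta\bigr\}.$$

*Then every polynomial $f$ of degree at most $k$ satisfies*

$$\|f(\mathcal T)\mathcal M^{-1}\|\le C\,\Gamma\log(k+2)\max_{|z|\le\varrho}|f(z)|. \tag{3.1}$$

*In particular, whenever $M_u\neq0$ for all $u$,*

$$\|\mathcal T^k\mathcal M^{-1}\|\le C\log(k+2)\,\sup_u\,\sup_{j\ge0}\|\mathcal T_u^j\mathcal M_u^{-1}\|. \tag{3.2}$$

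*Proof.* We may assume $\Gamma<\infty$. Letting $z\to\infty$ gives $\Gamma\ge\|\mathcal M_u^{-1}\|\ge1$. The same limit in Lemma 3.1 gives $\|\mathcal M^{-1}\|\le\Gamma$.

*Step 1: the Kreiss bound.* Let $|z|>\varrho$. If $|z-1|\ge2\eta$, then

$$|z|-\varrho\le|z-1|+\eta\le\tfrac32|z-1|, \tag{3.3}$$

and Lemma 3.1 applies. If $|z-1|<2\eta$, then $|z|-\varrho\le3\eta$, and a Neumann series gives

$$\|\mathcal P(z)^{-1}\|\le\|(zI-\mathcal T)^{-1}\|\,\|\mathcal M^{-1}\|\le\frac{\Gamma}{2\eta}. \tag{3.4}$$

In both cases $(|z|-\varrho)\|\mathcal P(z)^{-1}\|\le\frac32\Gamma$.

Put $s=\varrho\,(k+2)/(k+1)\in(3/4,2]$ and $\mathcal E=\operatorname{diag}(I,s^{-1/2}I)$. The condition number of $\mathcal E$ is at most $\sqrt2$. With $z=\varrho/\zeta$, define

$$G(\zeta)=z\,\mathcal E\mathcal P(z)^{-1}\mathcal E^{-1}=\sum_{j\ge0}\varrho^{-j}\,\mathcal E\mathcal T^j\mathcal M^{-1}\mathcal E^{-1}\,\zeta^j .$$

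This function is holomorphic in $\mathbb D$, and $\|G(\zeta)\|\le3\Gamma/(1-|\zeta|)$. We shall apply Lemma 2.2 with $\nu=1$. The relevant circle is $z=se^{it}$, $|t|\le\pi$. On it,

$$|z-1|^2=(s-1)^2+4s\sin^2(t/2)\ge t^2/4. \tag{3.5}$$

Let $J$ be the closed arc of this circle on which $|z-1|\ge2\eta$. It may be the whole circle, and it does not meet $W(P)$.

*Step 2: the phase on $J$.* For $z\in J$ and $a\in W(P)$,

$$\frac d{dt}\arg(z-a)=\frac12+\frac{s^2-|a|^2}{2|z-a|^2}.$$

This is positive if $|a|\le\varrho$. If $|a-1|\le\eta$, then $|a|^2-s^2\le4\eta$ and $|z-a|\ge|z-1|/2$. Thus Lemma 2.1 applies on $J$ with $\Lambda=8\eta/|z-1|^2$. For $\eta=0$ we have $\Lambda=0$. For $\eta>0$, (3.5) gives

$$\int_J\Lambda\,dt\le8\eta\int_{\mathbb R}\max\{2\eta,|t|/2\}^{-2}\,dt=32 .$$

Hence the phase $\theta$ has variation at most $C$.

*Step 3: the unitary multiplier.* Block elimination gives

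$$\mathcal P(z)^{-1}=\begin{bmatrix}(z-1)I\\zB\end{bmatrix}P(z)^{-1}\begin{bmatrix}I&-\dfrac{B^*}{z-1}\end{bmatrix}+\begin{bmatrix}0&0\\0&\dfrac{I}{z-1}\end{bmatrix}.$$

On $J$ this can be written as

$$G=z\,D\,L^*P^{-1}L+\operatorname{diag}\Bigl(0,\frac{z}{z-1}I\Bigr),$$

where

$$L=\begin{bmatrix}I&-\dfrac{s^{1/2}}{z-1}B^*\end{bmatrix},\qquad D=\operatorname{diag}\Bigl((z-1)I,\ -\frac zs(\bar z-1)I\Bigr).$$

All diagonal entries of $D$ have modulus $|z-1|$. Therefore $U=e^{i\theta}s|z-1|\,(zD)^{-1}$ is unitary, and on $J$

$$\operatorname{Re}(UG)+\mu I\succeq0\quad\text{with }\mu=\frac2{|z-1|}.$$

Off $J$ we take $U=I$ and $\mu=2\Gamma/\eta$, which is admissible by (3.4). The variation of $U$, including its jumps at the ends of $J$, is at most $C$.

*Step 4: the mean of $\mu$.* On $J$ we have $|z-1|\ge1/(2k+2)$. This is clear if $\eta\ge1/(4k+4)$. Otherwise it follows from

$$s\ge\Bigl(1-\frac1{4k+4}\Bigr)\Bigl(1+\frac1{k+1}\Bigr)\ge1+\frac1{2k+2}.$$

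Together with (3.5), this gives $\int_J\mu\,dt\le C\log(k+2)$. The complement of $J$ lies in $\{|t|<4\eta\}$ and contributes at most $16\Gamma$. Hence $\mu_0\le C\Gamma\log(k+2)$.

Lemma 2.2, applied to the polynomial $f(\varrho\,\cdot)$, now proves (3.1).

If the supremum in (3.2) is finite, then all eigenvalues of all $\mathcal T_u$ lie in $\overline{\mathbb D}$. We may then take $\varrho=1$ and $\eta=0$. The Laurent series of $\mathcal P_u^{-1}$ shows that $\Gamma$ is at most that supremum, which proves (3.2). □

We apply this to the HSS-like iteration. Condition (3.6) below is that of [21, Theorem 2.1]. There it is imposed at the eigenvectors, while here it is imposed at all unit vectors.

**Corollary 3.1.** *Let $M=M_\alpha$, and write $u^*Au=a_1+ia_2$ and $u^*HSu=c_1+ic_2$. Suppose that for every unit vector $u$,*

$$\Delta:=a_1\alpha^2+a_1c_1+a_2c_2>0,\qquad \beta_u^2<\frac{2\alpha a_1\Delta}{a_1^2\alpha^2+c_2^2}. \tag{3.6}$$

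*Put*

$$\delta=\max_u|N_u/M_u|^{1/2},\qquad \gamma=\max_u\,(1+\|\mathcal T_u\|)\|\mathcal M_u^{-1}\|,\qquad \eta=\tfrac14\min\{1,\|(I-\mathcal T)^{-1}\|^{-1}\}.$$

*Let $\varrho$ be the largest of $1-\eta$, $(1+\delta)/2$ and the moduli of the points $z\in W(P)$ with $|z-1|\ge\eta$. Then $\delta<1$, $\varrho<1$, and*

$$\|\mathbf e_k\|\le\frac{C\gamma}{1-\delta}\,\log(k+2)\,\varrho^k\,\|\mathcal M\mathbf e_0\|\qquad(k\ge0).$$

*Proof.* We have $p_u(z)=M_uz^2-\sigma z+N_u$ with $\sigma=M_u+N_u-\beta_u^2$. Direct computation gives

$$|M_u|^2-|N_u|^2=\frac\Delta\alpha,\qquad \overline{M_u}\,\sigma-N_u\bar\sigma=\frac\Delta\alpha-\beta_u^2a_1+i\,\frac{\beta_u^2c_2}\alpha .$$

The first identity shows that $M_u\ne0$ and $\delta<1$.

If $\beta_u>0$, then (3.6) is the Schur–Cohn condition $|\overline{M_u}\sigma-N_u\bar\sigma|<|M_u|^2-|N_u|^2$, so both roots of $p_u$ lie in $\mathbb D$. If $\beta_u=0$, the roots are $1$ and $N_u/M_u$. Thus $W(P)\subset\mathbb D\cup\{1\}$, and compactness gives $\varrho<1$. The hypotheses of Theorem 3.1 are satisfied.

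It remains to bound $\Gamma$. Label the roots $z_1,z_2$ of $p_u$ so that $|z_2|\le\delta$. Let $|z|>\varrho$ and $|z-1|\ge2\eta$. Either $|z_1|\le\varrho$ or $|z-z_1|\ge|z-1|/2$. By (3.3), $|z-z_1|\ge(|z|-\varrho)/3$ in both cases. A $2\times2$ matrix has the same norm as its adjugate, so

$$(|z|-\varrho)\|(zI-\mathcal T_u)^{-1}\|\le3\,\frac{|z|+\|\mathcal T_u\|}{|z|-\delta}\le\frac{6(1+\|\mathcal T_u\|)}{1-\delta}.$$

Hence $\Gamma\le6\gamma/(1-\delta)$. Now take $f(z)=z^k$ in (3.1). □

**Remark 3.1.** The constants $\gamma$ and $\delta$ involve only the $2\times2$ models. The quantity $\|(I-\mathcal T)^{-1}\|=\|\mathcal A^{-1}\mathcal M\|$ affects only the rate $\varrho$. For fixed $A$, $B$ and $Q$, condition (3.6) holds for all sufficiently large $\alpha$, because its upper bound for $\beta_u^2$ is asymptotic to $2\alpha$ uniformly in $u$.

**Remark 3.2.** The modified preconditioner of [21] corresponds to $M=\alpha I+A$ and $N=\alpha I$. The same proof gives Corollary 3.1 for it, with (3.6) replaced by

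$$\beta_u^2<2a_1+\frac{4\alpha a_1^2}{a_1^2+a_2^2}\quad\text{for all }u.$$

## 4. Krylov Subspace Acceleration

Let $\mathbf r_k$ be the residual after $k$ steps of full GMRES for (1.1) with the left preconditioner $\mathcal M$. The method minimizes $\|q(\mathcal T)\mathcal M^{-1}\mathbf r_0\|$ over all polynomials $q$ of degree at most $k$ with $q(1)=1$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1,*

$$\|\mathcal M^{-1}\mathbf r_k\|\le C\,\Gamma\log(k+2)\,\min\Bigl\{\varrho^k\|\mathbf r_0\|,\ \frac{\|\mathcal M\mathbf e_0\|}{k+1}\Bigr\}.$$

*Proof.* For the first bound, take $q(z)=z^k$. For the second, take $q(z)=(1+z+\dots+z^k)/(k+1)$ and use $\mathcal M^{-1}\mathbf r_0=(I-\mathcal T)\mathbf e_0$. Then apply (3.1) to $f(z)=(1-z^{k+1})/(k+1)$. □

With $\varrho=1$ and $\eta=0$, the second bound requires no lower bound on the singular values of $B$.

For regions other than disks, Krylov methods are commonly analyzed with Faber polynomials [4]. Toh and Trefethen [26] extended the Kreiss theorem to this setting, with factors that grow linearly in the degree or the dimension. We now give the counterpart of Theorem 2.1.

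Let $\Omega$ be a compact connected set with more than one point and with connected complement. Let $\psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Omega$, with $\psi(\infty)=\infty$. The Faber polynomials are defined by

$$\frac{w\psi'(w)}{\psi(w)-z}=\sum_{j\ge0}F_j(z)w^{-j}.$$

We measure the failure of convexity by

$$\omega=\frac1{2\pi}\int_0^{2\pi}\max\Bigl\{0,\ -\min_{a\in\Omega}\operatorname{Re}\frac{w\psi'(w)}{\psi(w)-a},\ -\operatorname{Re}\Bigl(1+\frac{w\psi''(w)}{\psi'(w)}\Bigr)\Bigr\}dt,$$

where $w=\bigl(1+\frac1{k+d}\bigr)e^{it}$.

**Theorem 4.1.** *Assume (2.1) and $W(P)\subset\Omega$. Let $K_\Omega=\sup_{z\notin\Omega}\operatorname{dist}(z,\Omega)\|P(z)^{-1}\|$. Then every polynomial $f(w)=\sum_{j=0}^kf_jw^j$ satisfies*

$$\Bigl\|\sum_{j=0}^kf_j\,F_j[P^{-1}]\Bigr\|\le88\,d\,(1+2\omega)\bigl(1+\log(1+k/d)\bigr)K_\Omega\,\|f\|_{\mathbb D}.$$

*Proof.* With $w=1/\zeta$, put $G(\zeta)=w\psi'(w)P(\psi(w))^{-1}$. Cauchy's formula gives $G(\zeta)=\sum_jF_j[P^{-1}]\zeta^j$. Koebe's one-quarter theorem gives

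$$(|w|-1)|\psi'(w)|\le4\operatorname{dist}(\psi(w),\Omega).$$

Hence $\|G(\zeta)\|\le4K_\Omega/(1-|\zeta|)$.

Apply Lemma 2.1 to the image under $\psi$ of the circle $|w|=1+1/(k+d)$, taking for $\Lambda$ the integrand in the definition of $\omega$. We obtain a phase $\theta$ with variation at most $2\pi d(1+2\omega)$.

The function $\arg(w\psi'(w))$ has net increase $2\pi$ and derivative at least $-\Lambda$. Its variation is therefore at most $2\pi(1+2\omega)$. Now apply Lemma 2.2 with

$$U=e^{i\theta}\frac{|w\psi'|}{w\psi'}\,I,\qquad \nu=d,\qquad V=(d+1)(1+2\omega),\qquad\mu=0,$$

and use $32e<88$. □

**Remark 4.1.** If $\Omega$ is convex, its level curves are convex [23], and $\omega=0$.

If $\Omega$ is bounded by an analytic Jordan curve, then $\omega$ is bounded independently of $k$ and $d$. Indeed, $\psi$ extends univalently across the unit circle, so $\psi''/\psi'$ is bounded. The minimum over $a$ is attained at a point $\psi(\sigma)$ with $|\sigma|=1$. There $w\psi'(w)/(\psi(w)-\psi(\sigma))$ differs by a bounded function from $w/(w-\sigma)$, which has positive real part.

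## 5. Extremal Examples

All our examples come from the following construction. For a pencil $P(z)=zM-N$ we have $X_j=(M^{-1}N)^jM^{-1}$ and $x_j(u)=N_u^j/M_u^{j+1}$.

**Lemma 5.1.** *Let $\Theta(\zeta)=\sum_{j\ge0}b_j\zeta^j$ be a nonconstant finite Blaschke product with $\Theta(1)=-1$. Given $k$ and $\varepsilon>0$, there are a Hermitian matrix $E$, a Hermitian positive definite matrix $A$, and a vector $x$ with $\|x\|\le1$ such that the pencil with*

$$M=I+iE+\tfrac12A,\qquad N=I+iE-\tfrac12A \tag{5.1}$$

*satisfies*

$$\bigl|x^*X_jx-\tfrac12(1+b_0+\dots+b_j)\bigr|<\varepsilon\qquad(0\le j\le k).$$

*Proof.* Put $s=(z+1)/(z-1)$, and regard

$$\varphi=\frac{1+\Theta(1/z)}{1-\Theta(1/z)}$$

as a rational function of $s$. Its real part is positive in the right half-plane and negative in the left half-plane, and it vanishes at $s=\infty$. Its poles are therefore simple and purely imaginary, with positive residues. This gives Foster's form

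$$\varphi=\sum_j\frac{h_j^2}{s-it_j}=h^*(sI-iD)^{-1}h,\qquad h_j>0,\quad D=\operatorname{diag}(t_j),\quad t_j\in\mathbb R .$$

For $\tau\ge0$, let $Z=hh^*+\tau I$ and

$$P_\tau(z)=(z+1)I+(z-1)(Z-iD).$$

By the Sherman–Morrison formula,

$$h^*P_0(z)^{-1}h=\frac1{z-1}\cdot\frac{\varphi}{1+\varphi}=\frac{1+\Theta(1/z)}{2(z-1)}.$$

The coefficient of $z^{-j-1}$ on the right is $\frac12(1+b_0+\dots+b_j)$. The leading coefficient of $P_0$ is invertible, so each Laurent coefficient of $P_\tau^{-1}$ is continuous at $\tau=0$.

Choose $\tau>0$ small, and put $P=Z^{-1/2}P_\tau Z^{-1/2}$ and $x=Z^{-1/2}h$. Then $\|x\|<1$ and $x^*P^{-1}x=h^*P_\tau^{-1}h$. The pencil $P$ has the form (5.1) with $A=2Z^{-1}$ and $E=-Z^{-1/2}DZ^{-1/2}$. □

Every pencil (5.1) satisfies

$$|M_u|\ge1,\qquad |M_u|^2-|N_u|^2=2u^*Au>0. \tag{5.2}$$

In particular, $W(P)\subset\mathbb D$ and $|x_j(u)|\le1$ for all $j$ and $u$.

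We also use Landau's theorem [18]. For each $k\ge1$, there is a Blaschke product of degree $k$ whose Taylor coefficients satisfy

$$|b_0+\dots+b_k|=\sum_{j=0}^k\binom{2j}{j}^2 16^{-j}.$$

Since $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ for $j\ge1$, this sum is at least $1+\frac14\log(k+1)$.

**Theorem 5.1.**

*(i) For every $k\ge1$ there is a pencil with $\sup_{u,j}|x_j(u)|\le1$ and $\|X_k\|>\frac19\log(k+1)$.*

*(ii) For every $d\ge1$ and $k\ge2d$ there is a polynomial $P$ of degree $d$ that satisfies the hypotheses of Theorem 2.1 and*

$$\max_{j\le k}\|X_j\|\ge\frac d9\,\log\lfloor k/d\rfloor\;K(P^{-1}).$$

*(iii) For every $k\ge1$ there is an iteration (1.2) with*

$$\sup_{u,j}\|\mathcal T_u^j\mathcal M_u^{-1}\|\le2,\qquad \|\mathcal T^k\mathcal M^{-1}\|>\tfrac19\log(k+1).$$

*Proof.* (i) Multiply Landau's Blaschke product by a unimodular constant so that $\Theta(1)=-1$. Lemma 5.1 gives $\|X_k\|\ge\frac18\log(k+1)-\varepsilon$. The scalar bound follows from (5.2).

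(ii) Let $l=\lfloor k/d\rfloor\ge2$. Take the pencil from (i) with $l-1$ in place of $k$, and put $P(z)=z^dM-N$. By (5.2), $W(P)\subset\mathbb D$. By (2.2), for $|z|>1$,

$$\|P(z)^{-1}\|\le\frac1{|z|^d-1}\le\frac1{d(|z|-1)}.$$

Thus $K(P^{-1})\le1/d$. The coefficient of $P^{-1}$ with index $dl-1\le k$ is $(M^{-1}N)^{l-1}M^{-1}$, whose norm exceeds $\frac19\log l$.

(iii) Take $M$, $N$ and $A=M-N$ from (i). Let $Q=I$ and $B=\tau B_0$, where $B_0$ has full row rank. As $\tau\to0$, the matrix $\mathcal T^k\mathcal M^{-1}$ tends to $\operatorname{diag}(X_k,I)$. Moreover, uniformly in $u$,

$$\mathcal T_u=\operatorname{diag}(N_u/M_u,1)+O(\tau),\qquad \mathcal M_u^{-1}=\operatorname{diag}(1/M_u,1)+O(\tau).$$

Since $\max_u|N_u/M_u|<1$, each $\mathcal T_u$ is diagonalized by a matrix $I+O(\tau)$. Its eigenvalues are

$$N_u/M_u+O(\tau)\qquad\text{and}\qquad 1-\frac{\beta_u^2}{u^*Au}+O(\beta_u^4).$$

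Both lie in $\overline{\mathbb D}$ for small $\tau$, because $u^*Au$ is real and positive. Hence $\sup_{u,j}\|\mathcal T_u^j\mathcal M_u^{-1}\|\le1+O(\tau)$. □

Part (ii) shows that (2.6) is optimal up to an absolute constant for $k\ge2d$. Parts (i) and (iii) show that the logarithm is necessary in Corollary 2.1 and in (3.2).

One might hope to compare $f[P^{-1}]$ directly with the scalar values $f[1/p_u]$, for each polynomial $f$ separately. The last result shows that such a comparison can lose a full power of $k$.

**Theorem 5.2.** *For every $k\ge1$ there is a pencil satisfying (2.1), with $W(P)\subset\mathbb D$, such that*

$$\|X_k-X_{k-1}\|\ge\frac13,\qquad \max_u|x_k(u)-x_{k-1}(u)|\le\frac1{k+1}.$$

*Proof.* Apply Lemma 5.1 to $\Theta(\zeta)=-\zeta^k$. Then $x^*(X_k-X_{k-1})x$ is within $2\varepsilon$ of $-1/2$, which gives the first inequality.

For the second, put $\tau=2u^*Au/|M_u|^2\in(0,1]$. By (5.2),

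$$|x_k(u)-x_{k-1}(u)|=\frac\tau2(1-\tau)^{(k-1)/2}\le\frac1{k+1}.\qquad□$$

Thus the scalar test, imposed for all vectors, transfers bounds of the form $\Gamma\varrho^k$ to the matrix recurrence with a logarithmic loss of sharp order, but it does not transfer algebraic decay rates. The example in Theorem 5.1(iii) uses a general non-Hermitian $M$. We do not know whether the logarithm in (3.2) is needed for the particular choice $M=M_\alpha$.
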